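\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{lmodern}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\Ln}{Ln}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}
\DeclareMathOperator{\sign}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A short proof of a root-counting stability criterion for a class of $2\times 2$ linear hyperbolic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Balogoun, Auriol, Boussaada, and Mazanti that counts the unstable roots of a real scalar integral difference equation with one pointwise delay, an integrable kernel, a stable principal part, and no imaginary roots. Their formula is obtained by summing the jumps between two branches of the logarithm. No variation of the argument has to be computed, and their sign hypothesis at the origin is not needed. We then use the Paley--Wiener theorem to recover their necessary and sufficient condition for exponential stability in $L^2$, both for this equation and for $2\times2$ hyperbolic systems with constant speeds of opposite signs, continuous off-diagonal couplings, and reflection coefficients whose product has modulus less than one. The hyperbolic system is treated without a backstepping transformation.
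\end{abstract}

\section{Introduction}

Two coupled transport equations with opposite velocities form a basic model for open channels, transmission lines, and road traffic \cite{BC}. Lyapunov functions give sufficient conditions for the stability of such a system. Exact conditions call for spectral information. One way to obtain it, developed in \cite{AD,Saba} from the backstepping transformation of \cite{CVKB}, is to replace the system by an integral difference equation (IDE) and to locate the roots of its characteristic function $\Delta$.

Counting roots in a half-plane from signs observed on its boundary is a classical subject. For polynomials, it is the theory of the Cauchy index and of the Hermite--Biehler theorem \cite{Eisermann,HDB,LP}. St\'ep\'an \cite{Stepan} and Hassard \cite{Hassard} gave formulas of this kind for retarded equations, and Hu \cite{Hu} applied the argument principle to neutral equations with distributed delays. Balogoun, Auriol, Boussaada, and Mazanti \cite[Theorem~2]{BABM} proved a St\'ep\'an--Hassard formula for scalar IDEs with a stable principal part, no imaginary roots, and $\Delta(0)>0$. They deduced stability criteria for the IDE and for the hyperbolic system. Their proof evaluates a contour integral separately on a semicircle and on the imaginary axis, where it introduces a continuous phase. For the decisive step, which turns this phase into an alternating sum of signs, it refers to \cite[Section~3.7]{Hassard}.

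In this paper, we obtain the alternating sum directly from the elementary identity
\begin{equation}\label{eq:jump}
\Ln \zeta-\Ln(-\zeta)=i\pi\sign(\imag \zeta),\qquad \zeta\in\C\setminus\R.
\end{equation}
Along the contour, $\Ln\Delta$ and $\Ln(-\Delta)$ serve in turn as primitives of $\Delta'/\Delta$. Each change of primitive contributes one sign through \eqref{eq:jump}, and nothing else contributes. Apart from the argument principle, the count needs only a Riemann--Lebesgue estimate. We also prove the two stability criteria of \cite{BABM}, under the same assumption of a stable principal part, without the spectral theory of neutral equations and without backstepping. Our contribution is the proof. The statements are those of \cite{BABM}, with two superfluous hypotheses removed.

Section~\ref{sec:problem} introduces the hyperbolic system and its characteristic function. Section~\ref{sec:main} contains the counting theorem and the stability criteria. The whole proof of the counting theorem consists of Lemma~\ref{lem:infinity} and Theorem~\ref{thm:count}, which can be read without Section~\ref{sec:problem}. Section~\ref{sec:comparison} compares our arguments with earlier ones, and Section~\ref{sec:conclusion} concludes.

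\paragraph*{Notation} We write $\Ln$ for the principal logarithm, which is holomorphic on $\C\setminus(-\infty,0]$, and $\widehat w(s)=\int_0^\infty \e^{-st}w(t)\diff t$ for the Laplace transform. Euclidean norms and the induced matrix norms are denoted by $|\cdot|$, and $L^2$ norms by $\|\cdot\|$. The history of $z$ at time $t$ is $z_{[t]}(\theta)=z(t+\theta)$, $\theta\in[-\tau,0]$. The constant $C$ may change from line to line. Roots are always counted with multiplicity.

\section{Problem description}\label{sec:problem}

\subsection{System under consideration}

Let $\lambda,\mu>0$ and $q,\rho\in\R$, and let $\sigma^\pm\colon[0,1]\to\R$ be continuous. For $t>0$ and $x\in[0,1]$, consider
\begin{equation}\label{eq:pde}
\left\{
\begin{aligned}
&u_t+\lambda u_x=\sigma^+(x)v, &\qquad &u(t,0)=qv(t,0),\\
&v_t-\mu v_x=\sigma^-(x)u, & &v(t,1)=\rho u(t,1).
\end{aligned}
\right.
\end{equation}
The value $q=0$, set aside in \cite{BABM}, is allowed. Put $\tau=1/\lambda+1/\mu$ and
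\[
w=\begin{pmatrix}u\\v\end{pmatrix},\quad
\Lambda=\begin{pmatrix}\lambda&0\\0&-\mu\end{pmatrix},\quad
\Sigma=\begin{pmatrix}0&\sigma^+/\lambda\\-\sigma^-/\mu&0\end{pmatrix},\quad
b=\begin{pmatrix}q\\1\end{pmatrix},\quad
\ell=\begin{pmatrix}-\rho&1\end{pmatrix}.
\]
Then \eqref{eq:pde} reads $w_t=Aw$, where
\[
Aw=\Lambda(\Sigma w-w'),\qquad D(A)=\{w\in H^1((0,1),\C^2)\mid w(0)\in\C b,\ \ell w(1)=0\}.
\]
This problem is well posed: $A$ generates a strongly continuous semigroup on $L^2((0,1),\C^2)$ \cite[Appendix~A]{BC}. The system is \emph{exponentially stable} if, for some $C,\eta>0$, one has $\|\e^{tA}w_0\|\le C\e^{-\eta t}\|w_0\|$ for all $w_0\in D(A)$ and $t\ge0$. All equations in this paper have real coefficients, so allowing complex solutions does not affect their stability.

\subsection{Objective and methodology}

We want to decide stability from the values of a characteristic function on the imaginary axis. Roots will be counted with the argument principle. To pass from roots to decay, we use the Paley--Wiener theorem \cite[Section~1.8]{ABHN}, which, together with uniqueness of the Laplace transform, gives the following statement. Let $w$ take values in a Hilbert space $X$, with $\e^{-at}w\in L^2((0,\infty),X)$ for some $a\in\R$. If $\widehat w$ extends holomorphically to $\{\real s>-\eta\}$, then
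\begin{equation}\label{eq:PW}
2\pi\int_0^\infty \e^{2\eta t}\|w(t)\|_X^2\diff t=\sup_{r>-\eta}\int_\R\|\widehat w(r+i\omega)\|_X^2\diff\omega,
\end{equation}
where both sides may be infinite.

\subsection{Characteristic function}

For $s\in\C$ and $0\le y\le x\le1$, let $\Phi_s(x,y)$ be the transition matrix, from $y$ to $x$, of the ordinary differential equation
\begin{equation}\label{eq:ode}
w'=(\Sigma(x)-s\Lambda^{-1})w.
\end{equation}
Thus $s$ is an eigenvalue of $A$ if and only if $\ell\Phi_s(1,0)b=0$. Up to an exponential factor, this expression is the characteristic function of an IDE.

\begin{lemma}\label{lem:kernel}
There is a real function $N\in L^1(0,\tau)$ such that, for all $s\in\C$,
\begin{equation}\label{eq:kernel}
\e^{-s/\mu}\,\ell\Phi_s(1,0)b=1-q\rho\,\e^{-s\tau}-\int_0^\tau N(\nu)\e^{-s\nu}\diff\nu.
\end{equation}
\end{lemma}

\begin{proof}
Set $Y(x)=\e^{-sx/\mu}\Phi_s(x,0)b$ and $E(x)=\diag(\e^{-s\tau x},1)$. By variation of constants, $Y(x)=E(x)b+\int_0^xE(x-y)\Sigma(y)Y(y)\diff y$. Picard iteration gives
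\[
\ell Y(1)=1-q\rho\,\e^{-s\tau}+\sum_{k\ge1}\int_{0<x_1<\dots<x_k<1}\ell E(1-x_k)\Sigma(x_k)E(x_k-x_{k-1})\cdots\Sigma(x_1)E(x_1)b\diff\mathbf x.
\]
Since $\Sigma$ is antidiagonal, the $k$th integrand is a sum of two terms $p(\mathbf x)\e^{-s\tau h(\mathbf x)}$. Here $p$ is real and independent of $s$, with $|p|\le|\ell||b|\|\Sigma\|_\infty^k$, and $h$ is the total length of either the odd-numbered or the even-numbered intervals into which $x_1,\dots,x_k$ divide $[0,1]$. In particular, $h$ is affine, $0\le h\le1$, and $\partial h/\partial x_1=\pm1$. Take $\nu=\tau h$ as a variable in place of $x_1$ and integrate out the other variables. Each term becomes the Laplace transform of a real function on $[0,\tau]$ with $L^1$ norm at most $|\ell||b|\|\Sigma\|_\infty^k/k!$. The sum of these functions converges in $L^1$, and we call it $-N$.
\end{proof}

\begin{remark}\label{rem:same}
For $q\neq0$, this is the kernel of \cite{BABM}. We check this only to match our statement with theirs. Their backstepping transformation writes a solution of the two differential equations and of the boundary condition at $x=0$ as
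\[
w(t,x)=\psi(t,x)+\int_0^xL(x,y)\psi(t,y)\diff y,\qquad \psi_t+\Lambda\psi_x=0.
\]
With $(N^\alpha,N^\beta)=-\ell L(1,\cdot)$, their kernel equals $\mu N^\beta(1-\mu\nu)$ on $(0,1/\mu)$ and $q\lambda N^\alpha(\lambda\nu-\lambda/\mu)$ on $(1/\mu,\tau)$. For $w=\e^{st}\Phi_s(x,0)b$, the function $\e^{-st}\psi$ is independent of $t$ and equals $b$ at $x=0$, so $\psi=\e^{st}(q\e^{-sx/\lambda},\e^{sx/\mu})^\top$. Evaluation at $x=1$ gives
\[
\e^{-s/\mu}\,\ell\Phi_s(1,0)b=1-q\rho\,\e^{-s\tau}-\int_0^1\Bigl(qN^\alpha(y)\e^{-s(y/\lambda+1/\mu)}+N^\beta(y)\e^{-s(1-y)/\mu}\Bigr)\diff y.
\]
After the substitutions $\nu=y/\lambda+1/\mu$ and $\nu=(1-y)/\mu$, this is \eqref{eq:kernel} with their kernel.
\end{remark}

\section{Main results}\label{sec:main}

\subsection{Root count and stability for the integral difference equation}

In this subsection, $\tau>0$ and $N\in L^1((0,\tau),\R)$ are arbitrary, and $\xi$ is a real number with
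\begin{equation}\label{eq:xi}
|\xi|<1.
\end{equation}
We consider the IDE
\begin{equation}\label{eq:ide}
z(t)=\xi z(t-\tau)+\int_0^\tau N(\nu)z(t-\nu)\diff\nu,\qquad t\ge0,
\end{equation}
whose characteristic function is the entire function
\begin{equation}\label{eq:Delta}
\Delta(s)=1-\xi\e^{-s\tau}-\int_0^\tau N(\nu)\e^{-s\nu}\diff\nu.
\end{equation}

\begin{lemma}\label{lem:infinity}
Under \eqref{eq:xi}, there are $\varepsilon,R>0$ such that $\real\Delta(s)\ge\varepsilon$ whenever $\real s\ge0$ and $|s|\ge R$.
\end{lemma}

\begin{proof}
Let $\varepsilon=(1-|\xi|)/3$ and choose a step function $N_0$ with $\|N-N_0\|_{L^1}\le\varepsilon$. For $\real s\ge0$ and $s\ne0$, direct integration gives $|\int_0^\tau N_0(\nu)\e^{-s\nu}\diff\nu|\le C/|s|$. Hence $\real\Delta(s)\ge2\varepsilon-C/|s|$.
\end{proof}

For $\omega\in\R$, write $\Delta(i\omega)=M(\omega)+iS(\omega)$ with $M$ and $S$ real. Then $M$ is even and $S$ is odd. Being analytic, and positive for $|\omega|\ge R$, the function $M$ has finitely many real zeros. Let $\rho_1\ge\dots\ge\rho_m$ be the positive ones, listed with multiplicity, and set
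\[
\Gamma=\sum_{j=1}^m(-1)^{j-1}\sign S(\rho_j).
\]
The next statement is \cite[Theorem~2]{BABM}, without the hypothesis $\int_0^\tau N<1-\xi$ made there.

\begin{theorem}\label{thm:count}
If \eqref{eq:xi} holds and $\Delta$ does not vanish on the imaginary axis, then $\Delta$ has exactly $\Gamma$ roots with positive real part.
\end{theorem}

\begin{proof}
Since $M(0)=\Delta(0)\ne0$, the real zeros of $M$ are $\rho_1\ge\dots\ge\rho_{2m}$, where $\rho_{2m+1-j}=-\rho_j$. Let $\gamma$ be the positively oriented boundary of the half-disk $\{\real s>0,\ |s|<R\}$. By Lemma~\ref{lem:infinity}, it encloses all roots with positive real part. Let $n$ be their number.

Starting from $s_0=R$, the contour passes in order through the points $s_j=i\rho_j$, $1\le j\le2m$, and returns to $s_{2m+1}=R$. Let $\gamma_j$ be its part from $s_j$ to $s_{j+1}$, which is a single point if $\rho_j=\rho_{j+1}$. We have $\real\Delta>0$ on the semicircle, and $M(\omega)$ is a positive function times $\prod_{k=1}^{2m}(\omega-\rho_k)$. Therefore
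\[
(-1)^j\real\Delta\ge0\quad\text{on }\gamma_j.
\]
As $\Delta\ne0$ on $\gamma$, the function $F_j=\Ln\bigl((-1)^j\Delta\bigr)$ is a primitive of $\Delta'/\Delta$ near $\gamma_j$. Using the argument principle, then $F_{2m}(R)=F_0(R)$, and finally \eqref{eq:jump} with $\zeta=(-1)^{j-1}iS(\rho_j)\neq0$, we get
\[
2\pi i\,n=\sum_{j=0}^{2m}\bigl(F_j(s_{j+1})-F_j(s_j)\bigr)
=\sum_{j=1}^{2m}\bigl(F_{j-1}(s_j)-F_j(s_j)\bigr)
=i\pi\sum_{j=1}^{2m}(-1)^{j-1}\sign S(\rho_j).
\]
Since $S$ is odd, the terms $j$ and $2m+1-j$ of the last sum are equal. Thus $n=\Gamma$.
\end{proof}

We turn to stability. Both for \eqref{eq:ide} and for \eqref{eq:pde}, the criterion will be
\begin{equation}\label{eq:criterion}
\Delta\text{ has no imaginary root and }\Gamma=0.
\end{equation}

\begin{lemma}\label{lem:gap}
Under \eqref{eq:xi}, condition \eqref{eq:criterion} holds if and only if $\Delta$ has no root with $\real s\ge0$. In that case $\int_0^\tau N<1-\xi$, and there are $c,\eta>0$ such that $|\Delta(s)|\ge c$ for $\real s\ge-\eta$.
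\end{lemma}

\begin{proof}
The equivalence follows from Theorem~\ref{thm:count}. Under \eqref{eq:criterion}, $\Delta$ is real and nonzero on $[0,R]$ and positive at $R$, so $\Delta(0)>0$, which is the first inequality. By Lemma~\ref{lem:infinity} and compactness, $|\Delta|\ge2c$ on $\{\real s\ge0\}$ for some $c>0$. The second inequality follows because $\Delta'$ is bounded on $\{\real s\ge-1\}$.
\end{proof}

A solution of \eqref{eq:ide} is a function $z\in L^2_{\mathrm{loc}}([-\tau,\infty))$ that satisfies the equation almost everywhere. The IDE is \emph{exponentially stable} if, for some $C,\eta>0$, all solutions satisfy $\|z_{[t]}\|\le C\e^{-\eta t}\|z_{[0]}\|$ for $t\ge0$.

\begin{corollary}\label{cor:ide}
Under \eqref{eq:xi}, the IDE \eqref{eq:ide} is exponentially stable if and only if \eqref{eq:criterion} holds.
\end{corollary}

\begin{proof}
If \eqref{eq:criterion} fails, $\Delta$ has a root with $\real s\ge0$, and the solution $\e^{st}$ does not decay.

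Assume \eqref{eq:criterion} and take $c,\eta$ from Lemma~\ref{lem:gap}. Let $\kappa$ be the measure $\xi\delta_\tau+N(\nu)\diff\nu$ on $[0,\tau]$. Given a solution $z$, put $y=z\mathbf 1_{[0,\infty)}$. On $(0,\infty)$, we have
\[
y=\kappa*y+f,\qquad f=\kappa*(z\mathbf 1_{[-\tau,0)}).
\]
Here $f(t)=0$ for $t>\tau$, and $\|f\|\le C\|z_{[0]}\|$ by Young's inequality. Choose $a>0$ with $\int\e^{-a\nu}\diff|\kappa|(\nu)\le1/2$. Young's inequality also gives, for every $T>0$,
\[
\|\e^{-at}y\|_{L^2(0,T)}\le\tfrac12\|\e^{-at}y\|_{L^2(0,T)}+\|f\|.
\]
Thus $\e^{-at}y\in L^2(0,\infty)$, and $\widehat y=\widehat f/\Delta$ for $\real s>a$. This quotient is holomorphic and bounded in modulus by $|\widehat f|/c$ for $\real s>-\eta$. Applying \eqref{eq:PW} to $y$ and to $f$, we obtain
\[
\|\e^{\eta t}y\|_{L^2(0,\infty)}\le c^{-1}\|\e^{\eta t}f\|_{L^2(0,\tau)}\le C\|z_{[0]}\|.
\]
Hence $\|z_{[t]}\|\le\e^{\eta(\tau-t)}\|\e^{\eta\,\cdot}z\|_{L^2(-\tau,\infty)}\le C\e^{-\eta t}\|z_{[0]}\|$.
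\end{proof}

\begin{remark}
The solutions $\e^{st}$ are smooth, so the corollary remains true if only compatible $H^1$ initial data are admitted, as in \cite{BABM}. By Lemma~\ref{lem:gap}, adding the inequality $\int_0^\tau N<1-\xi$ to \eqref{eq:criterion} changes nothing. This gives \cite[Corollary~1]{BABM} in its original form.
\end{remark}

\subsection{Application to the hyperbolic system}

By Remark~\ref{rem:same} and Lemma~\ref{lem:gap}, the following result contains \cite[Corollary~2]{BABM}.

\begin{corollary}\label{cor:pde}
Let $|q\rho|<1$, and define $\Delta$ by \eqref{eq:Delta} with $\xi=q\rho$ and with $N$ from Lemma~\ref{lem:kernel}. Then \eqref{eq:pde} is exponentially stable if and only if \eqref{eq:criterion} holds.
\end{corollary}

\begin{proof}
If \eqref{eq:criterion} fails, Lemmas~\ref{lem:kernel} and~\ref{lem:gap} give an eigenvalue of $A$ with nonnegative real part, which rules out exponential stability.

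Assume \eqref{eq:criterion}, take $c,\eta$ from Lemma~\ref{lem:gap}, and choose $a>0$ with $\|\e^{tA}\|\le C\e^{(a-1)t}$. As $\Lambda$ is real and diagonal, solutions of \eqref{eq:ode} satisfy
\[
(|w|^2)'\le2\bigl(\|\Sigma\|_\infty+|\real s|\,|\Lambda^{-1}|\bigr)|w|^2.
\]
So $\Phi_s(x,y)$ is uniformly bounded in the strip $-\eta\le\real s\le a$. For $f\in L^2$, the equation $(s-A)w=f$ is \eqref{eq:ode} with source term $\Lambda^{-1}f$ and boundary conditions $w(0)\in\C b$, $\ell w(1)=0$. By \eqref{eq:kernel}, its unique solution for $s$ in the strip is
\[
w(x)=g(x)-\frac{\e^{-s/\mu}\,\ell g(1)}{\Delta(s)}\,\Phi_s(x,0)b,\qquad g(x)=\int_0^x\Phi_s(x,y)\Lambda^{-1}f(y)\diff y.
\]
Hence $(s-A)^{-1}$ exists and is uniformly bounded in the strip.

We finish with the standard proof of the Gearhart--Pr\"uss theorem \cite{Gearhart,Pruss} (see \cite[Section~5.2]{ABHN}). For $w(t)=\e^{tA}w_0$, the transform $\widehat w(s)=(s-A)^{-1}w_0$ extends holomorphically to $\real s>-\eta$. Plancherel's theorem gives $\int_\R\|\widehat w(r+i\omega)\|^2\diff\omega\le C\|w_0\|^2$, uniformly for $r\ge a$. The resolvent identity
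\[
\widehat w(r+i\omega)=\bigl(I+(a-r)(r+i\omega-A)^{-1}\bigr)\widehat w(a+i\omega)
\]
extends this bound to $-\eta<r<a$. Since the semigroup is bounded on $[0,1]$, we deduce from \eqref{eq:PW} that
\[
\e^{2\eta t}\|w(t)\|^2\le C\int_{t-1}^t\e^{2\eta\theta}\|w(\theta)\|^2\diff\theta\le C\|w_0\|^2,\qquad t\ge1.
\]
The same boundedness covers $t\le1$.
\end{proof}

\section{Comparison with other proofs}\label{sec:comparison}

Table~\ref{tab:comparison} lists the steps of \cite{BABM} and what replaces them. The first four rows concern the counting theorem and the last two its corollaries. The half-disk, the argument principle, and the estimate of Lemma~\ref{lem:infinity} are common to both proofs. Our description of Hassard's argument rests on the account in \cite{BABM}.

\begin{table}[ht]
\centering
\small
\caption{Ingredients of the two proofs}
\label{tab:comparison}
\begin{tabular}{@{}lll@{}}
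\toprule
Step & In \cite{BABM} & Here\\
\midrule
Finitely many unstable roots & Quoted from \cite{HV02} & Lemma~\ref{lem:infinity}\\
Integral on the semicircle & Expressed through $\arg\Delta(iR)$ & Not evaluated separately\\
Integral on the axis & Polar form with a continuous phase & Not evaluated separately\\
Alternating sum of signs & Referred to \cite[Section~3.7]{Hassard} & Identity \eqref{eq:jump}\\
\midrule
Decay for the IDE & Quoted from \cite{HV93,Henry} & Paley--Wiener\\
Decay for system \eqref{eq:pde} & Backstepping and a norm comparison & Equation \eqref{eq:ode}, Paley--Wiener\\
\bottomrule
\end{tabular}
\end{table}

Cutting a curve where it meets an axis is an old idea \cite{Eisermann,HDB}, and patching branches of the logarithm is a textbook device. The closest complete argument that we know is that of Li and Paulson \cite[Section~4.1]{LP}, which applies to more general curves. It expresses a winding number as a Cauchy index by induction on arcs, using one-sided limits of the quotient of the imaginary and real parts, and a case distinction for the base point. To reach $\Gamma$ from there, one must still convert those limits into signs, according to the parity of each multiplicity. In the proof of Theorem~\ref{thm:count}, both logarithms are holomorphic at the cut points, so no limit is taken. A zero of order $k$ simply changes the primitive $k$ times. Crossings, tangencies, the case $m=0$, and both signs of $\Delta(0)$ are therefore covered by one line of computation.

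That the spectrum determines stability is known in greater generality than we need. For IDEs in $L^p$, Braun, Auriol, and Brivadis \cite{BAB} prove it from the convolution form also used in Corollary~\ref{cor:ide}, by means of resolvents in weighted algebras of measures and a lower bound on the characteristic determinant away from its zeros. In our scalar $L^2$ setting, Lemma~\ref{lem:gap} and \eqref{eq:PW} suffice. For hyperbolic systems, there is the spectral mapping theorem of Lichtner \cite{Lichtner}, which is combined with the argument principle in \cite{HWZ} for constant couplings. Bounding the resolvent through a transition matrix, as in Corollary~\ref{cor:pde}, is also a known method; see \cite{TW} for port-Hamiltonian systems. Finally, the series in Lemma~\ref{lem:kernel} is a counterpart of the successive approximations that produce backstepping kernels \cite{CVKB}. We need only its value at $x=1$ and an $L^1$ bound, so there is no kernel equation to solve and no transformation to invert.

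\section{Conclusion}\label{sec:conclusion}

For $|\xi|<1$ and in the absence of imaginary roots, the counting formula of \cite{BABM} is the sum of the jumps between $\Ln\Delta$ and $\Ln(-\Delta)$ along one contour. When the count is zero, the estimate that confines the unstable roots also keeps $\Delta$ away from zero on a half-plane $\real s\ge-\eta$. The Paley--Wiener theorem then gives exponential decay in $L^2$, both for the IDE and, with $\xi=q\rho$, for the hyperbolic system.

\end{document}
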